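# Limits of Stability Control for Pendulum Walkers with Bounded Swing Speed: Exact Capture Sets and a Sharp Threshold for One-Step Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghobadi Shahreza's thesis stabilizes a linear inverted pendulum walker by optimizing the length and duration of one step, under limits on leg reach and on the speed of the swing foot relative to the trunk. We ask whether any other controller can prevent more falls in this model.

First, for point feet and unlimited reach, in the plane or in space, we obtain the $N$-step capture sets for every $N$, and the viability kernel, in closed form. From the third step on, one fixed step duration suffices to avoid falling. It is the root $T_\infty$ of $\omega T-2\tanh(\omega T/2)=\omega T_0$, where $\omega$ is the pendulum frequency and $T_0$ is the time spent lifting and landing the foot.

Second, we restore the reach limit in the sagittal plane. The one-step controller, solved exactly and aimed at stopping, keeps every viable forward state viable if and only if
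$$\tfrac12\,\omega L_{max}\le V_{max}\tanh(\omega T_\infty/2).$$
The parameters of the thesis satisfy this inequality, so no longer planning horizon saves an additional forward state. When the inequality fails, the controller falls from an open set of capturable states.

**Keywords:** biped walking, motion cycles, viability kernel, capturability, step timing, swing speed

## 1. Introduction

A walker is stable, in the sense of viability [2], if it can still avoid falling. The set of such states, the viability kernel, limits the performance of every controller. The thesis [1] aims at stability in this maximal sense. It proposes a one-step optimal controller, tests it by simulation, and suggests a horizon of several steps as further work. It does not compute the kernel, so the possible gain from a longer horizon is unknown.

### 1-1 Review of related work

Reference [3] computes the $N$-step capture sets of the linear inverted pendulum with a maximum step length and a minimum step time. Reference [4] shows that, under these limits, optimizing one step is enough to preserve viability. In both works, a long step may be taken as quickly as a short one. Reference [5] studies viability and controllability of related models and finds that two steps usually suffice for control.

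Reference [6] adds a swing-speed limit to the kernel. Its step duration is fixed, and the limit is applied only to the current step.

The closest work is [7], where the travel of the foot is a power of the step duration. Recovery from standing is written as an optimization over $N$ durations and solved numerically for $N\le4$. Its authors observe two regimes: an interior optimum, and steps of maximal length. Our threshold proves a distinction of this kind for the constraints of [1] and an infinite horizon. In [6] and [7], the motion of the foot is measured relative to the ground, whereas in [1] it is measured relative to the trunk.

### 1-2 Problem definition

With a swing-speed limit, the position of the free foot becomes part of the state. A step that reduces the divergent component may leave that foot so far behind that the next step comes too late. We seek the exact limit of recovery under this coupling, and the parameters for which one-step optimization attains it.

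### 1-3 Outline

Section 2 gives the model. Section 3 solves the problem with unlimited reach (Theorem 1). Section 4 shows that with finite reach the one-step controller is improvable on one side of a threshold (Theorem 2) and maximal on forward states on the other (Theorem 3). Section 5 concludes.

## 2. Dynamic Model of Walking

This section rewrites the Simplified Walking Model of [1], with point feet, so that both feet appear in the state.

### 2-1 Step-to-step equation and constraints

Time is measured in units of $1/\omega$, where $\omega=\sqrt{g/h}$. Put $V=V_{max}/\omega>0$ and $R=L_{max}/2>0$, and let $T_0>0$ be the scaled lifting and landing time.

The state at the start of a step is $X=(v,a,b)$. Here $v$ is the velocity of the center of mass, $a$ is the lead of the stance foot over it, and $b$ is the lag of the other foot behind it. The divergent component is $q=v-a$. During stance, the position relative to the stance foot and the velocity are
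$$x(t)=v\sinh t-a\cosh t,\qquad v(t)=v\cosh t-a\sinh t .$$
A step of duration $T$, in which the swing foot moves by $u$ relative to the trunk, gives
$$X'=(v',a',b')=\big(v(T),\;u-b,\;x(T)\big).\tag{2-1}$$
The step is *admissible* if
$$T\ge T_0,\qquad |u|\le V(T-T_0),\qquad |a'|\le R,\qquad |b'|\le R.\tag{2-2}$$
These are constraints (3-38) to (3-40) of [1], taken as closed inequalities. They imply the limit on the step length $a'+b'$. The energy $E=v^2-a^2$ satisfies $v'^2-b'^2=E$.

A state is *captured* if $q=0$, and *capturable* if finitely many admissible steps capture it. It is *viable* if it is capturable or starts an infinite admissible sequence with $a,b$ bounded. A state is *forward* if
$$|a|\le R,\qquad 0\le b\le R,\qquad v>\max(a,0).$$

The *one-step controller* with target $q_c$ takes an admissible step that minimizes $|q'-q_c|$. This is problem (4-8) of [1], solved exactly.

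### 2-2 Two simple motion cycles

Let $T_\infty$ be the positive root of $T-2\tanh(T/2)=T_0$, and define
$$\kappa=\tanh(T_\infty/2),\qquad X_\infty=(V,\kappa V,\kappa V),$$
$$T_R=T_0+2R/V,\qquad v_R=R\coth(T_R/2),\qquad X_R=(v_R,R,R),\qquad E_R=v_R^2-R^2 .$$
At full swing speed, $X_\infty$ and $X_R$ are fixed points of (2-1), with durations $T_\infty$ and $T_R$. The function $r-\tanh(T_0/2+r)$ is increasing and vanishes at $\kappa$. Hence
$$R\le\kappa V\iff R/V\le\tanh(T_R/2)\iff v_R\le V.\tag{2-3}$$

## 3. Stability Limits Imposed by Swing Speed

In this section $R=\infty$. The quantities $v,a,b,u$ may be scalars or horizontal vectors, with $|\cdot|$ the Euclidean norm. We first merge any number of steps into one, and then optimize their durations.

### 3-1 Merging consecutive steps

For $s>0$, define $s^*$ by $\sinh s\,\sinh s^*=1$. This is the duality familiar from the Ising model. It is a decreasing involution with fixed point $\ell=\operatorname{arsinh}1$, and
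$$\tanh s^*=\operatorname{sech}s,\qquad \frac{ds^*}{ds}=-\frac1{\sinh s},\qquad \tanh s-\operatorname{sech}s=\tanh\frac{s-s^*}2.\tag{3-1}$$
Define
$$Q_\tau(X)=v\cosh\tau-a\sinh\tau+b .$$
Since $v(T+s)=v'\cosh s+b'\sinh s$ and $b=u-a'$, every step satisfies
$$Q_{T+s}(X)=u+\sinh s\;Q_{s^*}(X'),\qquad Q_T(X)=u+q'.\tag{3-2}$$
For durations $T_1,\dots,T_n$, put $\tau_n=T_n$, $\tau_i=T_i+\tau_{i+1}^*$, $w_1=1$ and $w_{i+1}=w_i/\sinh\tau_{i+1}$. Iterating (3-2) gives
$$Q_{\tau_1}(X_1)=\sum_{i=1}^n w_iu_i+w_nq_{n+1}.\tag{3-3}$$
The left side depends on the durations only through $\tau_1$.

### 3-2 Optimal step durations

Let $\Gamma(s)=2\tanh s-s$. This function is strictly concave on $[0,\infty)$, with its maximum at $\ell$. Define
$$\sigma_1=0,\qquad \Gamma(\theta_N)=\Gamma(\sigma_N)-T_0\ \text{ with }\theta_N>\ell,\qquad \sigma_{N+1}=\theta_N^* .\tag{3-4}$$
The map $\sigma_N\mapsto\sigma_{N+1}$ is increasing and $\sigma_2>0$. Thus $\sigma_N$ increases to a limit $\sigma_\infty<\ell$, and $\theta_N\to\theta_\infty=\sigma_\infty^*$. By (3-1) and (3-4),
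$$\theta_\infty-\sigma_\infty=T_\infty,\qquad \kappa=\tanh\theta_\infty-\operatorname{sech}\theta_\infty .$$
Also $\theta_N-\sigma_N-T_0=2(\tanh\theta_N-\tanh\sigma_N)>0$.

Put $f_1=0$. For $2\le N\le\infty$, put $f_N(0)=0$ and
$$f_N(s)=\sinh s\,\big(s^*+\Gamma(\theta_{N-1})\big)-s .$$
Then $f_N'(s)=\cosh s\,\big(\Gamma(\theta_{N-1})-\Gamma(s^*)\big)$. So on $[0,\ell]$ the function $f_N$ increases strictly up to $\sigma_N$ and decreases strictly afterwards. Its maximum there is $\Gamma(\sigma_N)$. For $\tau\ge T_0$, define
$$G_N(\tau)=\tau-T_0+f_N\big(\min(\tau-T_0,\sigma_N)\big).\tag{3-5}$$
We have $G_N\le G_\infty$ and $G_N(\tau)\le\tau+\Gamma(\theta_N)$. The latter is an equality when $\tau\ge T_0+\sigma_N$.

**Lemma 1.** *For $1\le N\le\infty$, let $g_N(s)=\sinh s\,G_N(s^*)-s$ on $(0,T_0^*]$, with $g_N(0)=0$. Then $g_N=f_{N+1}$ on $[0,\sigma_{N+1}]$, and $g_N(s)<\Gamma(\sigma_{N+1})$ for $s>\sigma_{N+1}$.*

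*Proof.* If $s\le\sigma_{N+1}$, then $s^*\ge\theta_N>T_0+\sigma_N$, which gives the equality. If $\sigma_{N+1}<s\le\ell$, then $g_N(s)\le f_{N+1}(s)<\Gamma(\sigma_{N+1})$.

Let $s>\ell$ and $t=s^*<\ell$. It suffices to show that $G_N(t)<\sinh t\,(t^*+\Gamma(\sigma_N))$. If $t\le\sigma_N$, this follows from
$$G_N(t)<t+f_N(t)=\sinh t\,\big(t^*+\Gamma(\theta_{N-1})\big).$$
Otherwise $G_N(t)<y:=t+\Gamma(\sigma_N)\le2\tanh t$. By (3-1),
$$t^*-t\ge2(\operatorname{sech}t-\tanh t)\ge y\,(1/\sinh t-1).$$
Hence $t^*+\Gamma(\sigma_N)\ge y/\sinh t$. ∎

**Lemma 2.** *Among sequences of at most $N<\infty$ durations $T_i\ge T_0$ with $\tau_1=\tau$, the maximum of $\sum w_i(T_i-T_0)$ is $G_N(\tau)$.*

*Proof.* The case $N=1$ is immediate. For $N+1$ steps, write $T_1=\tau-s$, with $s=\tau_2^*$, or $s=0$ for a single step. By induction, the later steps contribute at most $s+g_N(s)$, and this value is attained. The maximum is therefore
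$$\tau-T_0+\max\{g_N(s):0\le s\le\min(\tau-T_0,T_0^*)\}.$$
By Lemma 1 this equals $G_{N+1}(\tau)$. ∎

### 3-3 Theorem of exact capture sets

**Theorem 1.** *Let $R=\infty$, with one or two horizontal dimensions. A state $X$ is capturable in at most $N\ge1$ steps if and only if*
$$|Q_\tau(X)|\le V\,G_N(\tau)\quad\text{for some }\tau\ge T_0.\tag{3-6}$$
*It is viable if and only if (3-6) holds with $N=\infty$. Every viable state can be captured in one step, or has a bounded motion in which all steps after the second last $T_\infty$.*

*Proof.* For fixed durations, $\sum w_iu_i$ fills the ball of radius $V\sum w_i(T_i-T_0)$. The first claim follows from (3-3) and Lemma 2. A state that is already captured satisfies (3-6) for large $\tau$.

*Necessity for viability.* For capturable states, use $G_N\le G_\infty$. In a bounded infinite motion, $v=(b'+a\cosh T)/\sinh T$ is bounded, and so is $q$. In (3-3),
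$$\sinh\tau_i\,\sinh\tau_{i+1}\ge \sinh(T_0+\tau_{i+1}^*)\sinh\tau_{i+1}\ge e^{T_0},$$
so $w_n\to0$. Moreover, $\tau_1\in[T_1,T_1+T_0^*]$ for every $n$. Passing to the limit along a subsequence gives (3-6) with $N=\infty$.

*Sufficiency.* Write $Q_\tau(X)=G_\infty(\tau)e$ with $|e|\le V$. Take
$$s=\min(\tau-T_0,\sigma_\infty),\qquad T=\tau-s,\qquad u=(T-T_0)e .$$
If $s=0$, this step captures the state. Otherwise (3-2) and Lemma 1 give $Q_{s^*}(X')=G_\infty(s^*)e$, with $s^*\ge\theta_\infty$. Repeat the construction. From the third step on, $\tau=\theta_\infty$, $T=T_\infty$ and $u=2\kappa e$.

It remains to check boundedness, which we do in each coordinate. Let $M$ be the linear part of (2-1) at $T=T_\infty$, and let $\rho=\sinh\sigma_\infty<1$. Then $\det M=-1$, and (3-2) gives $Q_{\theta_\infty}\circ M=\rho^{-1}Q_{\theta_\infty}$. Direct substitution gives
$$MZ=\rho Z,\qquad Z=(1,\tanh\theta_\infty,-\operatorname{sech}\theta_\infty).\tag{3-7}$$
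On the invariant plane $Q_{\theta_\infty}=0$, the eigenvalues are therefore $\rho$ and $-1$.

The fixed point $(e,\kappa e,\kappa e)$ has $Q_{\theta_\infty}=2e\tanh\theta_\infty=G_\infty(\theta_\infty)e$. Thus the deviation from it lies in that plane and stays bounded. ∎

For $\tau\ge T_0+\sigma_N$, condition (3-6) is the one-step condition with the swing time extended by $\Gamma(\sigma_N)$. All later steps together thus act as a head start, which is less than $\Gamma(\ell)<0.533$. Also, $T_\infty\sim(12T_0)^{1/3}$ as $T_0\to0$.

## 4. Limits of the Optimal Stability Controller

We now take finite $R$ and sagittal motion. We first treat long reach, then short reach, and finally evaluate the benchmark of [1]. Define
$$J(X)=\inf_{\tau\ge0}\big(Q_\tau(X)-V\tau\big).$$
If $q\le0$, then $J=-\infty$. If $q>0$ and $a>-V$, the unique minimizer $\tau(X)$ is the time at which $x=V$. By Theorem 1, for every $R$,
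$$X\text{ viable}\ \Longrightarrow\ J(X)\le V\Gamma(\theta_\infty).\tag{4-1}$$
Equality holds at $X_\infty$, where $\tau(X_\infty)=\theta_\infty$.

### 4-1 Long reach: the controller can be improved

**Theorem 2.** *Let $\kappa V<R<\infty$.*

*(a) Suppose that $a\ge0$, $q>0$ and $J(X)=V\Gamma(\theta_\infty)$. Suppose also that the step $T=\tau(X)-\sigma_\infty$, $u=V(T-T_0)$ is admissible. Then $X$ is viable, $\lambda X$ is capturable for $0\le\lambda<1$, and no state $(v+\varepsilon,a,b)$ with $\varepsilon>0$ is viable.*

*(b) For every $q_c<(1-\kappa)V$, there is a nonempty open set of capturable forward states from which the one-step controller steps to a nonviable state.*

*Proof.* The linear system (2-1) with duration $T_\infty$ and input $u$ is controllable. Indeed, $(0,1,0)$ and its images under $M$ and $M^2$ have determinant $\pm\sinh T_\infty$.

For $0\le\lambda<1$, the cycle $\lambda X_\infty$ satisfies all constraints strictly. It therefore has a neighborhood in which any two states are joined by three admissible steps. Finitely many such neighborhoods cover the segment from $\lambda X_\infty$ to $0$. Hence a neighborhood of $\lambda X_\infty$ is capturable.

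(a) The successor satisfies
$$v'\sinh\sigma_\infty+b'\cosh\sigma_\infty=V,\qquad Q_{\theta_\infty}(X')=VG_\infty(\theta_\infty).$$
These equations describe the line $X_\infty+\mathbb RZ$. By (3-7), further full-speed steps of duration $T_\infty$ produce the states $X_\infty+\rho^k(X'-X_\infty)$. They are within reach by convexity, so $X$ is viable.

The same motion scaled by $\lambda$ converges to $\lambda X_\infty$, so $\lambda X$ is capturable. The last claim follows from (4-1), since $J$ increases strictly with $v$.

(b) Let $X_k\to X_\infty$, with admissible steps $(T_k,u_k)$ leading to viable states. The $T_k$ are bounded because $q(X_\infty)>0$ and $R<\infty$. By Theorem 1 and (3-2), some $s_k\in(0,T_0^*]$ satisfies
$$Q_{T_k+s_k}(X_k)-V(T_k+s_k)\le\big[u_k-V(T_k-T_0)\big]+V\big(g_\infty(s_k)-T_0\big).$$
At a limit point $(T,u,s)$, the left side is at least $V\Gamma(\theta_\infty)$. By Lemma 1, the right side is at most this value. Equality forces $s=\sigma_\infty$, $T+s=\theta_\infty$ and $u=V(T-T_0)$. Thus, near $X_\infty$, every step that preserves viability has $q'$ near $(1-\kappa)V$.

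Now consider full-speed steps from $X_\infty$. At $T_\infty$ they satisfy $dq'/dT=(\kappa-1)V<0$, and both reach limits are slack. A fixed, slightly longer step is therefore admissible near $X_\infty$ and brings $q'$ closer to $q_c$ by a fixed amount.

So, throughout a neighborhood of $X_\infty$, no minimizing step preserves viability. A small such neighborhood consists of forward states and contains $\lambda X_\infty$ for some $\lambda<1$. ∎

### 4-2 Short reach: the controller is maximal

**Theorem 3.** *Let $R\le\kappa V$.*

*(a) Every viable state with $|a|,|b|\le R$ satisfies $J(X)\le J(X_R)$.*

*(b) The one-step controller with $q_c=0$ takes every viable forward state to a viable state that is forward or captured. It therefore never falls from a viable forward state.*

We assume $R\le\kappa V$ until the proof is complete in Section 4-6. The main task is to show that, at the largest recoverable speed, touchdown must occur with one leg at its reach limit.

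### 4-3 A one-sided problem

Keep only the constraints that oppose forward motion:
$$T\ge T_0,\qquad a'+b\le V(T-T_0),\qquad a'\le R,\qquad b'\le R.\tag{4-2}$$
Let $K$ be the set of states that start an infinite sequence of such steps. Let $K_0$ be its part with $|a|,|b|\le R$.

Write $X\preceq Y$ if $X$ has no larger $v$, no smaller $a$ and no larger $b$ than $Y$. By reusing the same durations and values of $a'$, we see that $Y\in K$ and $X\preceq Y$ imply $X\in K$. We may therefore use only *full steps*, in which $a'=\min(R,V(T-T_0)-b)$.

**Lemma 3.**

*(i) States with $q\le0$ are interior to $K$. So are states $X\preceq X_R$ with $a=R$ and $X\ne X_R$.*

*(ii) $K$ is closed and contains all viable states. For fixed $(a,b)$, it contains a largest $v$.*

*(iii) A full step from $X\in K_0$ with $q>0$ into $K$ is admissible and ends in $K_0$. Moreover, $J\le V\Gamma(\theta_\infty)$ on $K_0$.*

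*Proof.* (i) It suffices to find $T>T_0$ with $x(T)<R$, $v(T)<v_R$ and $V(T-T_0)-b>R$. These inequalities persist nearby and give a successor $\preceq X_R\in K$. If $q\le0$, take $T$ large. In the other case, take $T$ slightly below $T_R$ if $b<R$, and slightly above $T_R$ if $v<v_R$.

(ii) Viable states lie in $K$ by the definition and (i). Near a point of $\overline K$ with $q>0$, the constraint $b'\le R$ bounds the duration. Such a point therefore has a successor in $\overline K$. Together with (i), this gives $\overline K\subset K$. The same constraint bounds $v$ from above.

(iii) A full step has $u\ge0$ and $a'\ge-b$. Also $b'\ge\min(-a,0)$, because $\dot x=qe^t-x>0$ whenever $x\le0$. This proves the first claim.

Continue with full steps in $K$. If $q$ stays positive, then $X$ is viable and (4-1) applies. Otherwise some $q_{n+1}\le0$, and (3-3) with Lemma 2 gives $Q_{\tau_1}(X)\le VG_n(\tau_1)$. This implies the bound. ∎

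**Lemma 4.** *Let $X\in K_0$, $q>0$ and $\tau=\tau(X)$. Then $\tau>\sigma_\infty$. If $a<R$ and $b<R$, then*
$$S:=V\tanh\tau-v\operatorname{sech}\tau-b>0 .$$

*Proof.* Eliminating $v$ by $x(\tau)=V$ gives
$$J=\frac{V\cosh\tau+a}{\sinh\tau}+b-V\tau,\qquad S=V\Gamma(\tau)-J .$$
Since $a,b\ge-\kappa V$,
$$J/V\ge\frac{\cosh\tau-\kappa}{\sinh\tau}-\kappa-\tau .$$
The right side decreases in $\tau$ and equals $\Gamma(\sigma_\infty)>\Gamma(\theta_\infty)$ at $\sigma_\infty$. Lemma 3(iii) gives $\tau>\sigma_\infty$.

If $\tau<\theta_\infty$, concavity gives $\Gamma(\tau)>\Gamma(\theta_\infty)$, so $S>0$. If $\tau\ge\theta_\infty$, then $a,b<R$ gives
$$S>\frac{1+\sinh\tau}{\sinh\tau}\Big(V(\tanh\tau-\operatorname{sech}\tau)-R\Big)\ge0 .\qquad∎$$

### 4-4 The full-reach cycle bounds the kernel

Let $\Psi(r)=\min_y(r\cosh y-Vy)$, which increases strictly for $r>0$. For $v>|a|$ and $a>-V$,
$$J(X)=\Psi(\sqrt E)+b-V\operatorname{artanh}(a/v).\tag{4-3}$$

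**Lemma 5.** *We have $J\le J(X_R)$ on $K_0$. If $X\in K_0\setminus\{X_R\}$, $v>0$ and $E\ge E_R$, then $b<R$. If in addition $a<R$, then $bv<aV$.*

*Proof.* Let $\bar J=\sup_{K_0}J$. We have $J(V,R,R)=V\Gamma(t)$, where $\tanh t-\operatorname{sech}t=R/V$ and hence $\ell<t\le\theta_\infty$. Therefore
$$J(X_R)\le\bar J\le V\Gamma(\theta_\infty)\le J(V,R,R).$$
Choose $W=(z,R,R)$ with $v_R\le z\le V$ and $J(W)=\bar J$. Define $s_0$ and $m$ by
$$z\sinh s_0+R\cosh s_0=V,\qquad m=\sinh s_0\;Q_{s_0^*}(W)-Vs_0 .$$
Since $\sinh\sigma_\infty+\kappa\cosh\sigma_\infty=1$, we have $s_0\ge\sigma_\infty$.

Let $X\in K_0$ have $q>0$, with successor $X'\in K_0$. By (3-2), for every $s>0$,
$$J(X)+VT_0\le\sinh s\;Q_{s^*}(X')-Vs.\tag{4-4}$$
By Lemma 4, some $\tau>\sigma_\infty$ satisfies $Q_\tau(X')\le\bar J+V\tau$; if $q'\le0$, any large $\tau$ does. We claim that $J(X)+VT_0\le m$.

Suppose first that $\tau\ge s_0^*$. The inequality $Q_\tau(X')\le Q_\tau(W)$ reads
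$$v'-z\le-(R-a')\tanh\tau+(R-b')\operatorname{sech}\tau .$$
It remains true when $\tau$ is lowered to $s_0^*$. The claim follows from (4-4) with $s=s_0$.

Suppose next that $\tau<s_0^*$, and put $F(s)=\sinh s\,(\bar J+Vs^*)-Vs$. For $s\in[s_0,\tau^*]$ we have $s^*\in[\sigma_\infty,\theta_\infty]$, so
$$F'(s)=\cosh s\,\big(\bar J-V\Gamma(s^*)\big)\le0 .$$
Then (4-4) gives $J(X)+VT_0\le F(\tau^*)\le F(s_0)\le m$.

Thus $\bar J+VT_0\le m$. Write $z=r\cosh t_1$ and $R=r\sinh t_1$. Then
$$\bar J=\Psi(r)+R-Vt_1,\qquad m=\Psi(r)-R+Vt_1 .$$
Hence $t_1\ge T_R/2$, that is, $z\le v_R$. This proves $\bar J=J(X_R)$.

For the remaining claims, put $t_a=\operatorname{artanh}(a/v)$. Since $\sinh t_a=a/\sqrt E$, we have $t_a\le T_R/2$, with equality only if $a=R$ and $E=E_R$. By (4-3),
$$b\le V(t_a-T_0/2)\le R ,$$
and $b=R$ forces $X=X_R$. If $a<R$, then (2-3) gives
$$t_a-\tanh t_a<T_R/2-\tanh(T_R/2)\le T_0/2 .$$
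Therefore $b<V\tanh t_a=aV/v$. ∎

### 4-5 Optimality conditions at the largest speed

**Lemma 6.** *Let $X_1\in K$ be forward, with $v_1$ maximal for its $(a_1,b_1)$. Every sequence of full steps from $X_1$ that stays in $K$ has $a_2=R$ or $b_2=R$.*

*Proof.* We use the Fritz John theorem. At a local maximum of a smooth function under finitely many smooth inequalities, some Lagrangian is stationary. Its multipliers, including that of the objective, are nonnegative, not all zero, and zero on inactive constraints. An infinite horizon is handled by truncation and passage to the limit, as in [8].

**Step 1: multipliers.** Suppose that $X_{k+1}$ is the first state interior to $K$. Then the given motion locally maximizes $v_1$ over $v_1,T_1,\dots,T_k,a_2,\dots,a_{k+1}$, subject to (4-2).

If no state is interior, take any $k$. Freeze $a_{k+1}$, and bound $v_{k+1}$ and $b_{k+1}$ above by their given values. The motion again maximizes $v_1$.

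Let $B_i$, $\nu_{i+1}$ and $\mu_{i+1}$ be the multipliers of the last three constraints in (4-2) at step $i$. Let $C_{k+1},B_{k+1}$ be those of the terminal bounds. In the first case, set $C_{k+1}=A_{k+1}=B_{k+1}=0$. Define
$$\begin{aligned}C_i&=C_{i+1}\cosh T_i+(B_{i+1}+\mu_{i+1})\sinh T_i,\\ A_i&=C_{i+1}\sinh T_i+(B_{i+1}+\mu_{i+1})\cosh T_i.\end{aligned}\tag{4-5}$$
Stationarity in $v_1$ says that $C_1$ is the multiplier of the objective. Stationarity in the unfrozen $a_{i+1}$ and in $T_i$ gives
$$A_{i+1}=B_i+\nu_{i+1},\tag{4-6}$$
$$VB_i\le C_{i+1}b_{i+1}+(B_{i+1}+\mu_{i+1})v_{i+1}=A_iv_i-C_ia_i.\tag{4-7}$$
The slack in (4-7) is the multiplier of $T_i\ge T_0$.

If $C_i=0$, these relations force $A_i$, $B_i$ and all later multipliers to vanish. We may thus normalize $C_1=1$. They also give $C_{i+1}\le C_i/\cosh T_0$, and show that $A_i,B_i,\mu_i,\nu_i$ decay geometrically, uniformly in $k$. If no state is interior, a diagonal limit as $k\to\infty$ therefore gives multipliers satisfying (4-5) to (4-7) for all $i$.

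Let $n\le\infty$ be the first index with $C_n=0$. For $j<n$, the state $X_j$ is not interior to $K$. By Lemma 3 and induction, $X_j\in K_0$, $q_j>0$ and $v_j>0$.

If $n<\infty$, then $\nu_n=0$ and $\mu_n>0$, so $b_n=R$. Since $X_n\in K_0$ and $v_n>0$, Lemma 5 gives $E_n\le E_R$. Hence
$$E_{n-1}=v_n^2-R^2\le E_R\qquad(n<\infty).\tag{4-8}$$

Put $\Lambda_i=C_i^2-A_i^2-B_i^2$. This quantity vanishes at $i=n$ if $n$ is finite, and tends to $0$ otherwise. By (4-5) and (4-6),
$$\Lambda_i=C_{i+1}^2-(A_{i+1}-\nu_{i+1})^2-(B_{i+1}+\mu_{i+1})^2 .$$
Consequently, $\Lambda_j\le0$ if all later $\nu$ vanish, and $\Lambda_j\ge0$ if all later $\mu$ vanish.

**Step 2: a touchdown with both legs slack.** Let $2\le j<n$ with $a_j,b_j<R$, so that $\mu_j=\nu_j=0$. Drop the index $j$, and put $\alpha=A/C$ and $\beta=B/C$. Inequality (4-7) at steps $j$ and $j-1$ gives
$$\alpha v-\beta V\ge a,\qquad \alpha V-\beta v\le b.\tag{4-9}$$
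Let $(\alpha_0,\beta_0)=(\tanh\tau,\operatorname{sech}\tau)$, with $\tau=\tau(X_j)$. This point lies on the unit circle. By the definition of $\tau$ and Lemma 4,
$$\alpha_0v-\beta_0V=a,\qquad \alpha_0V-\beta_0v>b .$$
Subtracting, we get $v(\alpha-\alpha_0)\ge V(\beta-\beta_0)$ and $V(\alpha-\alpha_0)<v(\beta-\beta_0)$. Therefore
$$(v^2-V^2)(\alpha-\alpha_0)>0,\qquad (v^2-V^2)(\beta-\beta_0)>0 .$$
So $v\ne V$, and $\Lambda_j$ has the sign of $V-v$.

If $v<V$, then (4-9) also gives $bv-aV\ge\beta(V^2-v^2)\ge0$. By Lemma 5, $E_j<E_R$.

**Step 3: classification.** Recall that $E_{j-1}=v_j^2-b_j^2$ and $V\ge v_R$. By Lemma 3(i), Lemma 5 and Step 2, each touchdown $2\le j<n$ has one of the following types.

| Type | Condition | Consequence |
|---|---|---|
| 0 | $X_j=X_R$ | $E_{j-1}=E_j=E_R$ |
| 1 | $a_j=R$, $X_j\neq X_R$ | $E_{j-1}\ge E_j>E_R$ and $b_j<R$ |
| 2 | $b_j=R$, $X_j\neq X_R$ | $E_{j-1}\le E_j<E_R$ and $a_j<R$ |
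| 3 | $a_j,b_j<R$, $v_j>V$ | $E_{j-1},E_j>E_R$ and $\Lambda_j<0$ |
| 4 | $a_j,b_j<R$, $v_j<V$ | $E_j<E_R$ and $\Lambda_j>0$ |

Assume that $a_2,b_2<R$. Then $n>2$, and touchdown 2 has type 3 or 4. Type 0 propagates backward to $j=2$, so it never occurs.

Suppose that $E_j<E_R$ for some $2\le j<n$. All later touchdowns before $n$ then have type 2 or 4. Hence all later $\nu$ vanish and $\Lambda_j\le0$. So touchdown $j$ has type 2, and $E_{j-1}<E_R$. Repeating this argument backward shows that touchdown 2 has type 2, a contradiction.

Thus $E_j>E_R$ for all $2\le j<n$, and (4-8) gives $n=\infty$. All touchdowns have type 1 or 3, so all $\mu$ vanish and $\Lambda_2\ge0$. But touchdown 2 has type 3, so $\Lambda_2<0$. This contradiction proves the lemma. ∎

### 4-6 Proof of Theorem 3

Part (a) follows from Lemmas 3 and 5.

For (b), let $X\in K$ be forward. Then $x(t)$ is strictly increasing. Define three times:

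- $t_r\ge T_0$, at which $x=R$;
- $t_m$, at which $x=0$, with $t_m=0$ if $a\le0$;
- $t_f=T_0+(R+b)/V$, at which the swing foot can first reach $a'=R$.

Along full steps, $dq'/dT$ equals $x-V<0$ before $t_f$, and equals $x$ afterwards. The unique minimizer of $q'$ is therefore the full step of duration
$$T_g=\min\big(t_r,\max(t_f,t_m)\big).$$
This step is admissible. Its successor $Y=(v',a',b')$ has $v'>0$ and $b'\ge0$.

We show that $Y\in K$. Raise $v$ to its largest value in $K$, and mark the quantities of that state with bars. Its energy satisfies $\bar E\ge E$. By Lemma 6, it has a full step of duration $\bar T\le t_r$ to some $\bar X'\in K$ with $\bar b'=R$ or $\bar a'=R$.

- Suppose $\bar b'=R$. Either $a'=R$ or $T_g=t_r\ge\bar T$, so $a'\ge\bar a'$. Also $v'^2=E+b'^2\le\bar v'^2$. Thus $Y\preceq\bar X'$.
- Suppose $\bar a'=R$ and $t_m\le t_f$. Then $T_g=t_f\le\bar T$, $a'=R$ and $0\le b'\le\bar b'$. Again $v'\le\bar v'$, so $Y\preceq\bar X'$.
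- Suppose $\bar a'=R$ and $t_m>t_f$. Then $a'=R$, $b'=0$ and $t_m>T_R/2$. So $v'=a/\sinh t_m<v_R$, and $Y\preceq X_R$.

If $q(Y)>0$, the controller selects $Y$, which is a forward state in $K$. If $q(Y)\le0$, the same duration with $a'$ lowered to $v'$ is admissible, since $-b\le0<v'$. In that case every minimizer of $|q'|$ is captured.

By induction, the controller produces an admissible motion from every forward state in $K$, ending only in capture. These states are therefore viable, and they include all viable forward states. ∎

With a target $q_c>0$, the controller takes the same steps as long as the least attainable $q'$ is at least $q_c$. It therefore preserves viability throughout that braking phase.

### 4-7 Results for the benchmark problem

The following rounded values illustrate the theorems and are not used in the proofs. As in [1], take $h=1$ m, $g=9.8$ m/s², $L_{max}=0.75$ m and $T_0=0.05$ s.

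| Quantity | Value |
|---|---|
| Step duration $T_\infty$ | 0.415 s |
| $\kappa$ | 0.5715 |
| Head start for $N=1,2,3,\infty$ | 0, 76, 98, 110 ms |
| Least $V_{max}$ for which Theorem 3 applies | 2.054 m/s |

**Fast swing.** The thesis uses $V_{max}=3$ m/s, so Theorem 3 applies. Its nominal cycle has $a=b=0.25$ m and a touchdown speed of 1.409 m/s.

Suppose that a push at touchdown raises this speed to 2.50 m/s. After three steps, the controller reaches $a=R$ at 2.653 m/s. This is below $v_R=2.681$ m/s, so the state is viable. At 2.51 m/s, formula (4-3) gives $J-J(X_R)\approx0.0075R>0$, so every controller fails. For the 50 kg walker, the largest recoverable forward impulse at touchdown is thus about 55 N·s.

**Slow swing.** Take $V_{max}=1$ m/s and $a=b=0$. Equality in (4-1) holds at 0.772 m/s. The step in Theorem 2(a) ends with $a'=0.541V$ and $b'=0.583V$, both below $R=1.174V$. Every smaller forward speed is therefore capturable.

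At 0.75 m/s, the one-step controller with $q_c=0$ selects the scaled duration $\ln3$. Its successor has $J=0.286V$, which exceeds $V\Gamma(\theta_\infty)=0.187V$. A fall is then unavoidable.

## 5. Conclusions and Suggestions

### 5-1 Summary of results

For the point-foot model with unlimited reach, (3-6) gives all capture sets and the viability kernel through a test in one scalar variable.

With finite reach, in the sagittal plane and with stopping as the target, the one-step controller of [1] is maximal on forward states exactly when $R\le\kappa V$. By (2-3), this means that the touchdown speed of the fastest full-reach cycle does not exceed the swing-speed limit. The one-step principle of [4] thus extends to these constraints and states on one side of the threshold, and fails on the other.

### 5-2 Suggestions

- **The whole kernel for long reach.** When $R>\kappa V$, Theorem 2(a) identifies the boundary only where the stated step is admissible. Elsewhere we have only outer bounds.
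- **Other states and targets.** Theorem 3(b) does not cover a free foot that starts ahead of the center of mass, or the final convergence to a moving cycle.
- **The Complete Walking Model.** Finite feet, variable height and angular momentum are not treated here, and may allow recovery beyond these limits.
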